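# Power-Law Scaling of the RFF Transfer Coefficient: A Proof by Finite Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolation is reliable when a function that is small on the training region cannot be too large elsewhere. For random Fourier features (RFFs), Wei, Zampetakis, and Sous bound the worst-case amplification by a power law in the extrapolation distance and by a spectral quantity that does not depend on distance. Their proof uses the Turán–Nazarov inequality for measurable sets. We prove their theorem in full with one short induction on the number of frequencies, using the triangle inequality and Pascal's rule. No inequality for exponential sums is assumed. The proof keeps the optimal exponent and gives the explicit constant $C=16$.

## 1. Introduction

A basic question in regression is how fast the error can grow away from the data. For polynomials, the degree sets the rate. For a sum of $k$ sinusoids the answer is less clear, because nearby frequencies can cancel almost perfectly on the training region and then drift apart outside it.

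Wei, Zampetakis, and Sous [1] met this question in their study of extrapolation across phase transitions. Their main theorem bounds the amplification of the mean squared error by a power of the distance with exponent $2(k-1)$, uniformly in the frequencies. They first compare the maximum on a large interval with the maximum on the training interval, and then compare that maximum with the mean square. Both comparisons invoke Nazarov's theorem [2], which carries the difficulty. Lighter tools also suffice, namely Turán's power-sum theorem [3] followed by a Nikolskii inequality or an averaging argument [4, 5, 6]. This route still has two stages, each needing its own proof.

We pass directly from the mean square on the training interval to the value at a distant point. After a frequency shift, every increment of a $k$-term sum is a value of a $(k-1)$-term sum. We start where the function is no larger than its root mean square, walk to the target, and bound each increment by induction.

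The paper makes two contributions.

1. We give a self-contained proof of Theorem 4.1 of [1], in which one elementary lemma replaces both the Turán–Nazarov and the Nikolskii inequalities (Section 3, Appendix A).
2. We obtain $C=16$ in place of an unspecified constant. This is within a factor of four of the best possible value (Remark A.3).

## 2. Problem Setup

The training region $P$ and the extrapolation region $Q$ are disjoint bounded intervals of positive length. We write $\mathbb E_P$ and $\mathbb E_Q$ for uniform averages, $|\cdot|$ for length, and $I$ for the smallest interval containing $P\cup Q$. Following [1], the worst-case transfer coefficient of a class $\mathcal F$ is

$$
\Gamma(\mathcal F;P,Q)=\sup_{g\in\mathcal F,\ g\ne0}\frac{\mathbb E_Q[g^2]}{\mathbb E_P[g^2]}.
$$

**Exponential sums.** A *$k$-term sum* is a function $p(t)=\sum_{r=1}^k c_re^{i\lambda_rt}$ with $c_r\in\mathbb C$ and $\lambda_r\in\mathbb R$. Coefficients may be zero.

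**Random Fourier features.** Given $m\ge1$ and any real $\omega_j,b_j$, the RFF class [7] is

$$
\mathcal G_m=\operatorname{span}_{\mathbb R}\left\{\sqrt{2/m}\,\cos(\omega_jt+b_j):1\le j\le m\right\}.
$$

List the distinct numbers among $\pm\omega_1,\dots,\pm\omega_m$ as $\lambda_1,\dots,\lambda_k$, so that $k\le2m$. For an interval $R$, put

$$
\psi(t)=(e^{i\lambda_1t},\dots,e^{i\lambda_kt})^\top,
\qquad
H_R=\mathbb E_{t\sim R}[\psi(t)\psi(t)^*],
$$

where $^*$ is the conjugate transpose. By Euler's formula, each $g\in\mathcal G_m$ is a $k$-term sum $g=c^*\psi$ with $c\in\mathbb C^k$.

## 3. Bounding Extrapolation with Finite Differences

> **One Induction Gives the Power Law**
>
> A finite difference removes one frequency, at most doubles the $L^2$ norm, and uses up at most a $1/k$ fraction of the training interval. Summing the differences back costs one power of the distance.

**Theorem 3.1** (Power-law and spectral bounds, [1, Theorem 4.1] with an explicit constant). *Suppose $\mathcal G_m\ne\{0\}$, and write $\mu_P=\lambda_{\min}(H_P)$ and $\nu_Q=\lambda_{\max}(H_Q)$. Then $\mu_P>0$ and $\nu_Q\le k$. Once the frequencies are fixed, $\mu_P$ is determined by $|P|$ and $\nu_Q$ by $|Q|$. Moreover,*

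$$
\Gamma(\mathcal G_m;P,Q)\le\min\left\{\left(\frac{16\,|I|}{|P|}\right)^{2(k-1)},\ \frac{\nu_Q}{\mu_P}\right\},
$$

*and hence $\Gamma(\mathcal G_m;P,Q)\le k/\mu_P$.*

The second term is linear algebra, and we treat it essentially as in [1]. The work lies in the first term. We rescale so that $P=[0,k]$, which leaves one unit of length for each of $k-1$ differences and one more for the last surviving term. Summing back $k-1$ times over $n\approx k|I|/|P|$ steps produces the binomial coefficient $\binom{n+k-1}{k-1}$. The factorial in its denominator absorbs the powers of $k$ introduced by the rescaling, so the constant is absolute. Appendix A contains the complete proof.

**Remark 3.2** (Free steps versus a fixed grid). Differences with one fixed step only relate values on one arithmetic progression. A second argument is then needed to connect those values to an integral. Our induction hypothesis already has the integral on its right-hand side, and it applies to differences of every step $h\in[0,1]$. The walk can therefore begin at a point where the function is known to be small and still end exactly at the target. This is why no Nikolskii inequality is needed.

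## 4. Related Work

The growth of exponential sums is classical, and our contribution is the proof. Turán's first main theorem [3] bounds one value of a power sum by $k$ consecutive values elsewhere. In the form quoted in [5], it contains the same factor $2^{k-1}\binom{n+k-1}{k-1}$ as Lemma A.1. Nazarov [2] extended its interval form to measurable sets, and the sublevel-set argument in [1] uses this extension. Friedland [8] recently reproved the extension using Cartan coverings and the weak-type bound for the Hilbert transform, with Turán's interval inequality as an input.

The shortest earlier route we know avoids measurable sets. Erdélyi [4] combines Turán's lemma with a Nikolskii-type inequality to control an exponential sum by its $L^2$ norm on another interval. Zhang [5, Section 1.2.2] does the same, and his calculation yields the power law above. Alternatively, one can bound the coefficients of a linear recurrence on a grid and then average over the grid spacing. This technique appears in Kós [6] and in Chen, Kane, Price, and Song [9], and Erdélyi [4] also credits it to Tijdeman. Lemma A.1 needs neither the recurrence coefficients nor the passage from samples to integrals.

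Removing a frequency by a finite difference goes back to Prony's method, and recovering a function from its differences goes back to Newton. Induction on the number of frequencies is also well established. Nazarov [2] and Friedland [8] remove a frequency by differentiation. The closest argument to ours is Zhang's frequency elimination [5, Section 3.1], which also tracks an $L^2$ norm. It uses an exponential convolution, a weighted energy identity on a half-line, and a concentration estimate to return to a finite interval. We use differences of variable step on a shrinking finite interval, an arrangement we have not seen elsewhere.

## 5. Conclusion

We proved the power-law and spectral bounds for the RFF transfer coefficient from first principles. The argument also explains why $k-1$ acts as a degree. Like a polynomial of that degree, a $k$-term sum is reduced to constant modulus by $k-1$ differences, each taken after a frequency shift.

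**Limitations.** The proof uses that $P$ is an interval, as the theorem assumes. It does not give Nazarov's inequality for measurable sets. We have not optimized the constant, and Zhang's estimate [5] is much sharper for large $k$ just outside $P$.

## Appendix A. Proof of the Power-Law and Spectral Bounds

We first prove the growth lemma and then deduce Theorem 3.1. The two closing remarks are not used in the proof.

**Lemma A.1** (Growth of exponential sums). *Let $d\ge0$ and $n\ge1$ be integers. Every $(d+1)$-term sum $p$ satisfies*

$$
\max_{[0,n]}|p|\le2^d\binom{n+d}{d}\,\|p\|_{L^2[0,d+1]}.
$$

*Proof.* We induct on $d$, for all $n$ at once. If $d=0$, then $|p|$ is constant and equality holds.

Let $d\ge1$ and put $N=\|p\|_{L^2[0,d+1]}$. Multiplying $p$ by $e^{-i\lambda_1t}$ does not change $|p|$, so we may assume that one term of $p$ is constant. For every $h\in[0,1]$, the difference $p(t+h)-p(t)$ is then a $d$-term sum, and its $L^2[0,d]$ norm is at most $2N$ by the triangle inequality. For each integer $j\ge1$, the induction hypothesis with $h=|u-v|$ gives

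$$
|p(u)-p(v)|\le2^d\binom{j+d-1}{d-1}N
\qquad\text{whenever } u,v\in[0,j] \text{ and } |u-v|\le1. \tag{1}
$$

Since $\int_0^1|p|^2\le N^2$, some $x_0\in[0,1]$ has $|p(x_0)|\le N$. Given $x\in[0,n]$, put $x_j=jx/n$ for $1\le j\le n$. The points $x_{j-1}$ and $x_j$ lie in $[0,j]$ and are at most $1$ apart. Adding up (1) along this walk and using Pascal's rule,

$$
|p(x)|\le|p(x_0)|+\sum_{j=1}^n|p(x_j)-p(x_{j-1})|
\le2^dN\sum_{j=0}^n\binom{j+d-1}{d-1}
=2^d\binom{n+d}{d}N. \qquad\blacksquare
$$

*Proof of Theorem 3.1.* Fix a nonzero $g\in\mathcal G_m$.

**Power-law bound.** Put $d=k-1$ and $\rho=|I|/|P|\ge1$. An affine change of variable preserves $k$-term sums, uniform averages, and $\rho$. Since $P$ lies at one end of $I$, we may assume for this part that $P=[0,k]$ and $I=[0,k\rho]$, up to endpoints.

Take $n=\lceil k\rho\rceil$, so that $n+d\le k\rho+k\le2k\rho$. Because $k^d/d!=\prod_{j=1}^d(1+1/j)^j\le e^d$,

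$$
\binom{n+d}{d}\le\frac{(2k\rho)^d}{d!}\le(2e\rho)^d.
$$

Lemma A.1 now gives

$$
\mathbb E_Q[g^2]\le\max_{[0,n]}g^2\le(4e\rho)^{2d}\,k\,\mathbb E_P[g^2]\le(16\rho)^{2d}\,\mathbb E_P[g^2], \tag{2}
$$

where the last step uses $k\le2^d$ and $2(4e)^2<16^2$.

**Spectral bound.** For every $c\in\mathbb C^k$ we have $c^*H_Rc=\mathbb E_R[|c^*\psi|^2]\ge0$. If $c^*H_Pc=0$, then $c^*\psi$ vanishes on $P$. Applying $\prod_{s\ne r}\left(\frac{\mathrm d}{\mathrm dt}-i\lambda_s\right)$ removes every term but the $r$th, which it multiplies by a nonzero constant. Thus $c_r=0$ for each $r$, and so $\mu_P>0$. Since $H_Q$ is positive semidefinite, $\nu_Q\le\operatorname{tr}H_Q=k$.

Translating $R$ by $a$ conjugates $H_R$ by the unitary matrix $\operatorname{diag}(e^{i\lambda_1a},\dots,e^{i\lambda_ka})$. For fixed frequencies, the eigenvalues of $H_R$ therefore depend only on $|R|$.

Finally, write $g=c^*\psi$ with $c\ne0$. Then $\mathbb E_P[g^2]\ge\mu_P\|c\|_2^2>0$, and

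$$
\mathbb E_Q[g^2]\le\nu_Q\|c\|_2^2\le\frac{\nu_Q}{\mu_P}\,\mathbb E_P[g^2]. \tag{3}
$$

Dividing (2) and (3) by $\mathbb E_P[g^2]$ proves the theorem. $\blacksquare$

*Remark A.2* (Two-dimensional domains). The reduction in [1] for rectangles $P\times Y$ and $Q\times Y$ carries over with the same constant. For fixed $y\in Y$, a combination $g(t,y)$ of two-dimensional features is an exponential sum in $t$ whose frequencies do not depend on $y$. Inequalities (2) and (3) hold for every such sum, and we average them over $y$.

*Remark A.3* (Sharpness). The standard passage to polynomials through colliding frequencies [4, 5] shows that the proof loses little. Take $P=[0,1]$ and $Q=[\rho-1,\rho]$ with $\rho>2$. For $d\ge1$, factor the Chebyshev polynomial as

$$
T_d(2t-1)=\tfrac12\,4^d\prod_{r=1}^d(t-a_r),\qquad a_r\in[0,1].
$$

Its modulus is at most $1$ on $P$ and at least $\frac12(4(\rho-2))^d$ on $Q$. Replace each factor $t-a_r$ by $\varepsilon^{-1}\sin(\varepsilon(t-a_r))$. The result lies in an RFF class with the $k=d+1$ frequencies $\varepsilon(d-2j)$, $0\le j\le d$, and it tends to $T_d(2t-1)$ uniformly on $I$ as $\varepsilon\to0$. Any bound on $\Gamma$ that is uniform in the frequencies is therefore at least $\frac14(4(\rho-2))^{2d}$. Letting $\rho\to\infty$ shows that the exponent $2(k-1)$ cannot be lowered. Then letting $d\to\infty$ shows that $16$ cannot be replaced by a constant below $4$.
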